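\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Def}{\bf Definition}
\newtheorem{Rmk}{\bf Remark}
\newtheorem{Exam}{\bf Example}
\newtheorem{Assn}{\bf Assumption}
\newtheorem{Thm}{\bf Theorem}
\newtheorem{Lem}{\bf Lemma}
\newtheorem{Cor}{\bf Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\dd}{{\rm d}}
\newcommand{\End}{\hfill$\square$}
\newenvironment{proof}{{\em Proof.}}{\hfill $\blacksquare$}

\begin{document}

\title{Exact Existence Conditions for Asymptotic Observers of Hybrid Systems with Noise-Free Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gluing method of Kim, Shim, and Seo estimates the state of a hybrid system without detecting its jumps, provided that the glued system has an asymptotic observer. We determine exactly when such an observer exists. More generally, we consider hybrid systems with closed flow and jump sets, continuous flow and output maps, and a jump map with closed graph. The output is noise-free, and each trajectory considered is bounded and has a bounded number of jumps per unit time. A causal estimator that converges in measure along all these trajectories exists if and only if the system is detectable and has no strongly ambiguous set, an obstruction defined here. The estimator can then be chosen to converge pointwise away from the jump set. A companion condition characterizes continuous estimators. For regular event-triggered systems of dimension $k$, whenever a convergent estimator exists, a generic stable linear filter of order $2k+2$, started at zero, suffices with a time-varying read-out. Detectability alone is not sufficient in general, but it is when all limit trajectories are periodic.
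\end{abstract}

\section{Introduction}

The state of a hybrid system both flows and jumps \cite{GST}. An observer that is not told the jump times will usually jump a little too early or too late, and in between its error is as large as the jump. One remedy is to identify each point of the jump set with its image, as in the hybrifold of \cite{Simic}. Kim, Shim, and Seo \cite{KSS} made a design method of this idea. They treat plants on a manifold with boundary that have a transversal flow, an invertible jump map, an output that does not jump, and a known compact invariant set. Their main estimation result \cite[Theorem 1]{KSS} says that, \emph{if} the glued continuous-time system has an asymptotic observer, then the state can be estimated outside arbitrarily short intervals around the jump times. The convergence time may depend on the initial condition.

Later work has supplied sufficient conditions. Tran et al.\ \cite{Tran} obtain the gluing and the observer together from the Kazantzis--Kravaris/Luenberger (KKL) approach \cite{AP,BABS}, which rests on backward distinguishability. Bernard and Sanfelice \cite{BS24} give a high-gain hybrid observer for plants with a dwell time and strongly differentially observable flows. Teng, Liu, and Sreenath \cite{Teng} construct gluing maps with matching vector fields in every dimension larger than twice that of the plant. In the other direction, detectability is known to be necessary, both in continuous time \cite{ABS} and for hybrid systems \cite{BS20}. For convergence in the non-uniform sense of \cite{KSS}, we know of no earlier condition that is both necessary and sufficient for general nonlinear plants, even without jumps.

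This paper gives such a condition, for noise-free outputs and for bounded trajectories with a bounded jump rate. We define ambiguous and strongly ambiguous sets of trajectories (Section~\ref{sec:amb}). We then prove that a convergent causal estimator exists exactly when the plant is detectable and has no strongly ambiguous set, and that a continuous one exists exactly when the plant is detectable and has no ambiguous set (Theorem~\ref{thm:main}). Convergence is in measure, and it can be made pointwise away from the jump set. None of the structural hypotheses of \cite{KSS} listed above is needed. When they hold, our condition is equivalent both to the hypothesis and to the attainability of the conclusion of \cite[Theorem 1]{KSS} (Corollary~\ref{cor:glue}).

Three further results concern the form of the observer (Section~\ref{sec:design}). For event-triggered plants of dimension $k$ with a $C^1$ flow map and Lipschitz resets and output, the observer can be a linear filter of order $2k+2$, started at zero, with a time-varying read-out (Theorem~\ref{thm:filter}). For a detectable plant, it is enough to have backward distinguishability inside each limit set separately (Theorem~\ref{thm:limit}). Backward distinguishability of all entire trajectories is equivalent to uniform convergence, and then large errors can be confined to short intervals \emph{after} the jumps (Theorem~\ref{thm:unif}). Three examples show that these conditions are different. In the last one, our observer exists although no KKL observer with a continuous time-invariant read-out estimates the glued state.

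Some of the tools come from learning theory. Selecting the first hypothesis that fits the data is Gold's identification by enumeration \cite{Gold}. Countable decompositions into uniformly tractable classes are used in \cite{DP,WS}, and strongly ambiguous sets play a role like that of the infinite Littlestone trees of \cite{BHMvY}. An observer, however, is never shown its error. This is the ``unsupervised'' setting of \cite[Theorem 2]{WS}, where the necessary and the sufficient conditions differ. Here compactness and detectability close the corresponding gap.

{\em Notation:} The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm of $L^1([0,1])$. The distance from $x$ to a set $\DD$ is $d_\DD(x)$, with $d_\varnothing=\infty$. The \emph{window} of a signal $x$ at time $t$ is $x_{[t]}(\theta):=x(t-\theta)$, $\theta\in[0,1]$. The shift $\sigma_tx$ is the restriction of $x(t+\cdot)$ to $[0,\infty)$. The outputs of trajectories $x,\tilde x,x^\nu$ are written $y,\tilde y,y^\nu$.

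\section{Ambiguous Sets of Trajectories}\label{sec:amb}

\subsection{Standing Assumptions}

The plant is
\begin{equation*}
\HH:\left\{\begin{array}{ll}
\dot x=f(x)&\text{when }x\in\CC,\\
x^+\in g(x)&\text{when }x\in\DD,
\end{array}\right.\qquad y=h(x).
\end{equation*}
The following assumption is in force throughout.

\begin{Assn}\label{ass:A}
{\bf (A1)} $\CC,\DD\subset\R^n$ are closed;\\
{\bf (A2)} $f:\CC\to\R^n$ and $h:\CC\to\R^q$ are continuous;\\
{\bf (A3)} the graph $\{(x,x^+):x\in\DD,\ x^+\in g(x)\}$ of the set-valued map $g$ is closed. \End
\end{Assn}

An \emph{execution} consists of times $0=\tau_0\le\tau_1\le\cdots$ in $[0,\infty]$ with $\tau_i\to\infty$ and, for each finite $\tau_i$, a continuous arc $\xi^i$ on $[\tau_i,\tau_{i+1}]\cap\R$ such that
\begin{itemize}
\item if $\tau_i<\tau_{i+1}$, then $\xi^i$ stays in $\CC$ and solves $\dot\xi^i=f(\xi^i)$;
\item if $i\ge1$, then $\xi^{i-1}(\tau_i)\in\DD$ and $\xi^i(\tau_i)\in g(\xi^{i-1}(\tau_i))$.
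\end{itemize}
Its \emph{trajectory} is $x(t):=\xi^i(t)$ for $t\in[\tau_i,\tau_{i+1})$. Both $x$ and $y=h\circ x$ are right-continuous. Thus two outputs that agree almost everywhere on $[0,t)$ agree everywhere on $[0,t)$.

For an integer $l\ge1$, let $\Sol_l$ be the set of trajectories of executions in which all arcs satisfy $|\xi^i|\le l$, and $\tau_{i+l}\ge\tau_i+1$ for all $i\ge1$. These sets increase with $l$, and $\sigma_t\Sol_l\subset\Sol_l$. The members of $\Sol:=\bigcup_l\Sol_l$ are called \emph{admissible}. The observer does not know $l$. Put
\begin{equation*}
M_l:=\max_{x\in\CC,\,|x|\le l}|f(x)|,\qquad V_l:=2M_l+4l^2,
\end{equation*}
where a maximum or supremum over the empty set is zero. A trajectory in $\Sol_l$ has at most $2l$ jumps in $(t-2,t]$, so its variation on $[t-2,t]$ is at most $V_l$. Therefore
\begin{equation}\label{eq:BV}
\|x_{[t]}-x_{[t-\theta]}\|\le V_l\theta,\quad x\in\Sol_l,\ t\ge2,\ \theta\in[0,1].
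\end{equation}

We use two metrics on $\Sol$:
\begin{align*}
\rho(x,\tilde x)&:=\int_0^\infty e^{-t}|x(t)-\tilde x(t)|\,\dd t,\\
\rho^*(x,\tilde x)&:=\rho(x,\tilde x)+e^{-\sup\{t\ge0\,:\,y=\tilde y\text{ on }[0,t)\}}.
\end{align*}
On $\Sol_l$, convergence for $\rho$ is convergence in $L^1$ on bounded intervals. Topological terms refer to $\rho$ unless $\rho^*$ is named.

\begin{Lem}\label{lem:compact}
For every $l$:\\
(i) $\Sol_l$ is compact, and the maps $(x,t)\mapsto x_{[t]}$ and $(x,t)\mapsto y1_{[0,t)}$ are continuous from $\Sol_l\times[1,\infty)$ to $L^1$;\\
(ii) if $x^\nu\to x$ in $\Sol_l$ and, for each $t$, the restriction of $y^\nu$ to $[0,t)$ is independent of $\nu$ for large $\nu$, then $\rho^*(x^\nu,x)\to0$. In particular, $(\Sol_l,\rho^*)$ is complete.
\end{Lem}

\begin{proof}
This is proved in the Appendix.
\end{proof}

\subsection{Ambiguous Sets}

\begin{Def}
The plant is \emph{detectable} if $\|x_{[t]}-\tilde x_{[t]}\|\to0$ for all $x,\tilde x\in\Sol$ with $y=\tilde y$. Two trajectories are \emph{$\epsilon$-confused at time $t\ge1$} if
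\begin{equation*}
y=\tilde y\text{ on }[0,t)\quad\text{and}\quad\|x_{[t]}-\tilde x_{[t]}\|>\epsilon.
\end{equation*}
A set $K\subset\Sol$ is \emph{$\epsilon$-determined} if there is $T$ such that no two members of $K$ are $\epsilon$-confused at any time $t\ge T$. \End
\end{Def}

Detectability says that a fixed pair is not confused at arbitrarily late times. It does not prevent new pairs from being confused later and later. The next definition isolates the cases in which this matters.

\begin{Def}\label{def:amb}
A nonempty set $\PP$, contained in some $\Sol_l$, is \emph{ambiguous} if there is $\epsilon>0$ with the following property. For every $x\in\PP$ there are $x^\nu,\tilde x^\nu\in\PP$ and $t_\nu\to\infty$ such that $x^\nu\to x$, $\tilde x^\nu\to x$, and $x^\nu,\tilde x^\nu$ are $\epsilon$-confused at $t_\nu$. It is \emph{strongly ambiguous} if one can always take $\tilde x^\nu=x$. \End
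\end{Def}

\begin{Lem}\label{lem:cover}
(i) There is no ambiguous set if and only if, for all $l$ and $\epsilon>0$, $\Sol_l$ is a countable union of closed $\epsilon$-determined sets.\\
(ii) There is no strongly ambiguous set if and only if, for all $l$ and $\epsilon>0$, $\Sol_l$ is a countable union of $\rho^*$-closed $\epsilon$-determined sets.
\end{Lem}

\begin{proof}
This is proved in the Appendix.
\end{proof}

\section{State Estimation}\label{sec:est}

\subsection{Estimators}

An \emph{estimator} assigns to each $x\in\Sol$ a measurable signal $\hat x$ such that $\hat x(t)$ depends only on $t$ and on the restriction of $y$ to $[0,t]$. No restriction is placed on its memory. It is \emph{continuous} if $x^\nu\to x$ in some $\Sol_l$ implies $\hat x^\nu\to\hat x$ in measure on bounded intervals. For instance, an observer
\begin{equation*}
\dot z=F(t,z,y),\qquad\hat x=H(t,z,y)
\end{equation*}
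with a fixed initial state, locally Lipschitz $F$, continuous $H$, and complete solutions is a continuous estimator, by Gronwall's inequality.

An estimator is \emph{convergent} if, for every $x\in\Sol$,
\begin{equation}\label{eq:mean}
e(x,t):=\int_{t-1}^t\min\{1,|x(s)-\hat x(s)|\}\,\dd s\to0
\end{equation}
as $t\to\infty$. It \emph{converges pointwise away from $\DD$} if, for every $x\in\Sol$ and $\epsilon>0$, there is $T$ such that
\begin{equation}\label{eq:point}
|x(t)-\hat x(t)|<\epsilon\ \text{ if }t>T,\ \inf_{s\in[t-\epsilon,t]}d_\DD(x(s))\ge\epsilon.
\end{equation}

Our construction first estimates the window $x_{[t]}$. Like a glued state, the window varies continuously across the jumps, and it does so for every plant.

\begin{Lem}\label{lem:select}
Suppose that the plant is detectable and has no strongly ambiguous set. Then, to each $x\in\Sol$ and $t\ge1$, one can assign a finite set $\WW(t)$ of windows of admissible trajectories, a convex combination $X(t)$ of them, and a number $v(t)>0$, all depending only on $t$ and $y1_{[0,t)}$, so that for every $x\in\Sol$:\\
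{\bf (W1)} $\max_{u\in\WW(t)}\|u-x_{[t]}\|\to0$ as $t\to\infty$;\\
{\bf (W2)} there are $l^*$ and $x^*\in\Sol_{l^*}$ with output $y$ such that $v(t)=V_{l^*}$ for all large $t$.\\
Here $X$ and $v$ are piecewise constant in $t$. If there is no ambiguous set, they can instead be chosen jointly continuous in $(x,t)$ on every $\Sol_l\times[1,\infty)$.
\end{Lem}

\begin{proof}
This is proved in the Appendix.
\end{proof}

\subsection{Existence of Estimators}

\begin{Thm}\label{thm:main}
Under Assumption~\ref{ass:A}, the following are equivalent:
\begin{itemize}
\item[(a)] there is a convergent estimator;
\item[(b)] the plant is detectable and has no strongly ambiguous set;
\item[(c)] there is a convergent estimator that also converges pointwise away from $\DD$.
\end{itemize}
They remain equivalent if the estimators in (a) and (c) are required to be continuous and ``strongly ambiguous'' in (b) is replaced by ``ambiguous.''
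\end{Thm}

\begin{proof}
Clearly (c) implies (a).

(a)$\Rightarrow$(b): If $x,\tilde x\in\Sol_l$ have the same output on $[0,t)$, their estimates agree there. Since $|x-\tilde x|\le2l\min\{1,|x-\tilde x|\}$,
\begin{equation}\label{eq:triangle}
\|x_{[t]}-\tilde x_{[t]}\|\le2l\big(e(x,t)+e(\tilde x,t)\big).
\end{equation}
This proves detectability. It also shows that the sets
\begin{equation*}
A_j:=\{x\in\Sol_l:e(x,t)\le\epsilon/(4l)\text{ for all }t\ge j\},\quad j\ge1,
\end{equation*}
are $\epsilon$-determined. By \eqref{eq:mean} they cover $\Sol_l$. For fixed $t$, the estimate on $[0,t)$ is locally constant in $x$ with respect to $\rho^*$, so $e(\cdot,t)$ is $\rho^*$-continuous and $A_j$ is $\rho^*$-closed. If the estimator is continuous, then $e(\cdot,t)$ is continuous and $A_j$ is closed. In both cases Lemma~\ref{lem:cover} gives (b).

(b)$\Rightarrow$(c): Take $\WW,X,v$ from Lemma~\ref{lem:select}. The rate in (W1) is unknown, so we cannot prescribe how short an average of $X(t)$ may be trusted. We use all dyadic averages and limit the contribution of each. For $p\ge0$, let
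\begin{gather*}
a_p(t):=2^p\int_0^{2^{-p}}X(t)(\theta)\,\dd\theta,\qquad\delta_p:=a_{p+1}-a_p,\\
J_p(t):=\int_{t-1}^t|\delta_p(s)|\,\dd s.
\end{gather*}
With $\gamma(s):=\min\{1,\max\{0,2-s\}\}$, define for $t\ge2$
\begin{equation}\label{eq:readout}
\begin{split}
\hat x(t)&:=a_0(t)+\sum_{p\ge0}c_p(t)\delta_p(t),\\
c_p(t)&:=\gamma(p/t)\,\gamma\big(2^pJ_p(t)/v(t)\big),
\end{split}
\end{equation}
and let $\hat x(t):=0$ for $t<2$. Only the terms with $p<2t$ contribute. Thus $\hat x$ is an estimator, and $\hat x(t)$ depends only on $t$ and $y1_{[0,t)}$. If $X$ and $v$ are jointly continuous, then so is $\hat x(t)$ on every $\Sol_l\times[2,\infty)$, and the estimator is continuous.

We prove \eqref{eq:mean}. Fix $x\in\Sol$, take $x^*$ from (W2), and put $V:=V_{l^*}$. By detectability and (W1), both $\|x_{[t]}-x^*_{[t]}\|$ and $\|X(t)-x^*_{[t]}\|$ tend to zero. Averaging \eqref{eq:BV} for $x^*$ over $\theta\in[0,2^{-p}]$ therefore gives
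\begin{equation}\label{eq:ap}
\limsup_{t\to\infty}\int_{t-1}^t|a_p(s)-x(s)|\,\dd s\le V2^{-p-1}.
\end{equation}
Hence $\limsup_tJ_p(t)\le\frac34V2^{-p}$, and each $c_p(t)$ is eventually equal to one. So, for every fixed $P$ and all large $t$,
\begin{equation}\label{eq:tail}
\hat x(t)=a_P(t)+\sum_{p\ge P}c_p(t)\delta_p(t).
\end{equation}
Let $t\ge3$ be so large that $v=V$ on $[t-1,t]$. If $c_p$ is not identically zero on this interval, let $s_p$ be the supremum of the times in it at which $c_p>0$. By continuity of $J_p$,
\begin{equation*}
\int_{t-1}^tc_p|\delta_p|\,\dd s\le\int_{t-1}^{s_p}|\delta_p|\,\dd s\le J_p(s_p)\le2V2^{-p}.
\end{equation*}
This bound holds for all $p$ simultaneously. With \eqref{eq:ap} and \eqref{eq:tail}, it yields $\limsup_te(x,t)\le5V2^{-P}$. Since $P$ is arbitrary, \eqref{eq:mean} follows.

We prove \eqref{eq:point}. It suffices to treat $\epsilon\le1$. Let $x\in\Sol_l$ and $M:=M_{l+1}$, and choose $w=2^{-P}$ with $(2+6M)w<\epsilon$. Let $t$ be so large that \eqref{eq:tail} holds and $\|u-x_{[t]}\|<w^2$ for all $u\in\WW(t)$. Suppose that $d_\DD(x(s))\ge\epsilon$ on $[t-\epsilon,t]$. Then $x$ has no jump in $(t-\epsilon,t]$, so $x_{[t]}$ is $M$-Lipschitz on $[0,2w]$.

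Consider $u=\tilde x_{[t']}\in\WW(t)$. There is $\theta_0\in[w,2w]$ with $|u(\theta_0)-x_{[t]}(\theta_0)|<w$. Thus $\tilde x(t'-\theta_0)$ has norm less than $l+w$, and its distance from $\DD$ exceeds $\epsilon-w$. As long as $\tilde x$ flows in the ball of radius $l+1$, its speed is at most $M$. Since $2Mw<\epsilon-w\le1-w$, it neither leaves that ball nor reaches $\DD$ during $[t'-\theta_0,t']$. Hence, on $[0,w]$, the window $u$ is $M$-Lipschitz and stays within $(1+4M)w$ of $x(t)$. Both properties pass to the convex combination $X(t)$. It follows that $|a_P(t)-x(t)|\le(1+4M)w$ and $|\delta_p(t)|\le M2^{-p}$ for $p\ge P$. By \eqref{eq:tail}, $|\hat x(t)-x(t)|\le(1+6M)w<\epsilon$.
\end{proof}

\begin{Rmk}
When $\DD=\varnothing$, property \eqref{eq:point} is ordinary convergence. Theorem~\ref{thm:main} then characterizes the continuous-time systems that have a causal estimator with $\hat x(t)-x(t)\to0$ along every bounded solution. \End
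\end{Rmk}

We now return to the setting of \cite[Assumptions 1--2]{KSS}. There, $\CC$ is a smooth $k$-dimensional manifold whose boundary is the disjoint union of the relatively closed sets $\DD$ and $g(\DD)$, and $g$ is a diffeomorphism. The smooth field $f$ points strictly outward on $\DD$ and strictly inward on $g(\DD)$. The output map is continuous with $h=h\circ g$ on $\DD$, and a compact forward invariant set $\EE\subset\CC$ is given. Of a gluing function $\psi$ we use only that it is $C^1$, that $\psi=\psi\circ g$ on $\DD$, and that it is injective on $\CC\setminus\DD$. The glued state is $\psi(x(t))$.

Restrict such a plant to the flow set $\EE$ and the jump set $\{x\in\DD\cap\EE:g(x)\in\EE\}$. Then Assumption~\ref{ass:A} holds. The compact sets $\DD\cap\EE$ and $g(\DD)\cap\EE$ are disjoint, so there is a uniform dwell time. Hence $\Sol=\Sol_l$ for large $l$, and $\Sol$ is the set of all trajectories in $\EE$. By \cite[Lemma 2]{KSS}, there is a class-$\mathcal K$ function $\alpha$ such that, for small $\epsilon>0$,
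\begin{equation}\label{eq:alpha}
\inf_i|t-\tau_i|\ge\alpha(\epsilon)\ \Longrightarrow\ d_{\DD\cap\EE}(x(t))\ge\epsilon.
\end{equation}

\begin{Cor}\label{cor:glue}
Let a plant satisfy \cite[Assumptions 1--2]{KSS}, restrict it to $\EE$, and let $\psi$ be any gluing function. The following are equivalent:
\begin{itemize}
\item[(a)] there is an estimator $\hat\zeta$ with $|\psi(x(t))-\hat\zeta(t)|\to0$ for every $x\in\Sol$;
\item[(b)] the plant is detectable and has no strongly ambiguous set;
\item[(c)] there is an estimator $\hat x$ such that, for all $x\in\Sol$ and $\epsilon>0$, $|x(t)-\hat x(t)|<\epsilon$ at all sufficiently large $t$ with $\inf_i|t-\tau_i|\ge\alpha(\epsilon)$.
\end{itemize}
The same holds for continuous estimators and ambiguous sets.
\end{Cor}

\begin{proof}
Because of the dwell time, an estimator as in (c) is convergent, so (c) implies (b). Conversely, given $\epsilon$, choose a small $\epsilon'\le\epsilon$ with $\alpha(\epsilon')+\epsilon'\le\alpha(\epsilon)$. Then \eqref{eq:alpha} and \eqref{eq:point}, both applied with $\epsilon'$, show that the estimator of Theorem~\ref{thm:main} satisfies (c).

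(a)$\Rightarrow$(b): By shift invariance, the set of all windows is $\{x_{[1]}:x\in\Sol\}$, which is compact. No trajectory takes a value in $\DD$, because $f$ points outward there. Thus $u\mapsto\psi\circ u$ is continuous and injective on the set of windows, and its inverse is uniformly continuous. Define $e$ by \eqref{eq:mean} with $\psi\circ x-\hat\zeta$ in place of $x-\hat x$. Then \eqref{eq:triangle} holds for $\|\psi\circ x_{[t]}-\psi\circ\tilde x_{[t]}\|$, with $1+2\max_\EE|\psi|$ in place of $2l$. The argument that follows \eqref{eq:triangle} now applies, with a sufficiently small threshold in $A_j$.

(b)$\Rightarrow$(a): The functions $\psi\circ u$, with $u$ a window, have a common Lipschitz constant. Therefore (W1) implies $\max_{u\in\WW(t)}|\psi(u(0))-\psi(x(t))|\to0$. Let $\hat\zeta(t)$ be the combination of the points $\psi(u(0))$ with the weights that define $X(t)$. If there is no ambiguous set, the weights constructed in the proof of Lemma~\ref{lem:select} are continuous, and so is this estimator.
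\end{proof}

Theorem 1 of \cite{KSS} gives the implication (a)$\Rightarrow$(c). The corollary adds the converse and expresses both statements in terms of the plant alone. The first example shows that detectability is not enough, even in that setting.

\begin{Exam}\label{ex:horseshoe}
Let $F$ be a smooth diffeomorphism of $\R^2$ with a horseshoe $\Lambda=\Lambda_1\cup\Lambda_2$ \cite{Smale}. Thus $\Lambda_1,\Lambda_2$ are disjoint and compact, and the itinerary $(s_j)_{j\in\mathbb Z}$, defined by $F^j(\eta)\in\Lambda_{s_j}$, is a homeomorphism from $\Lambda$ onto $\{1,2\}^{\mathbb Z}$. Let $\beta$ be smooth and equal to $i$ on $\Lambda_i$. For $x=(c,\eta)\in[0,1]\times\R^2$, consider
\begin{gather*}
\dot c=1,\quad\dot\eta=0,\qquad y=c(1-c)\beta(\eta),\\
(c,\eta)^+=(c-1,F(\eta))\quad\text{when }c=1.
\end{gather*}
The assumptions of \cite{KSS} hold with $\EE=[0,1]\times\Lambda$, to which we restrict the plant. The zeros of $y$ determine $c$, and then $y$ determines $s_j$ for all $j\ge0$. Points with the same forward itinerary are asymptotic under $F$, so the plant is detectable.

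Let $\PP$ consist of the trajectories with $c(0)=0$. For $x\in\PP$, obtain $x^\nu$ by changing only the symbol $s_\nu$. Then $x^\nu\to x$ and $y^\nu=y$ on $[0,\nu)$. During $[\nu-1,\nu)$, one of the two values of $\eta$ is in $F^{-1}(\Lambda_1)$ and the other is in $F^{-1}(\Lambda_2)$. These sets are a positive distance apart, so $\PP$ is strongly ambiguous. No gluing function leads to an asymptotic observer for this plant. \End
\end{Exam}

The second example separates the two versions of Theorem~\ref{thm:main}.

\begin{Exam}\label{ex:tent}
Let $\CC=[0,1]^2\times\{-1,1\}$, $f=(1,0,0)$, and $y=(x_1,x_2)$. Jumps occur when $x_1=1$, according to
\begin{gather*}
x_1^+=0,\qquad x_2^+=1-|2x_2-1|,\\
x_3^+\in\{s\in\{-1,1\}:s(2x_2-1)\ge0\}.
\end{gather*}
The value $x_2=1/2$ occurs on at most one flow interval, since it is followed by $1,0,0,\dots$. Estimating $x_3$ from the previous value of $x_2$ is therefore wrong on at most two flow intervals, and a convergent estimator exists.

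Let $\PP$ consist of the trajectories with $x_1(0)=0$, and let $x\in\PP$. Keep $x_3(0)$, and replace $x_2(0)$ by odd multiples of $2^{-\nu-1}$ that converge to it. If $x_2=1/2$ on some interval $[j,j+1)$, then the $j$th iterate of the tent map is affine and nonconstant near $x_2(0)$. In that case, approach from the side that reproduces the choice of $x_3^+$ made by $x$. The perturbed initial state leads to $x_2=1/2$ on $[\nu,\nu+1)$, and hence to two trajectories. They are $1$-confused at time $\nu+2$, and both converge to $x$ as $\nu\to\infty$. So $\PP$ is ambiguous, and every convergent estimator is discontinuous. \End
\end{Exam}

\subsection{Observer Designs}\label{sec:design}

The estimator \eqref{eq:readout} uses the whole past of the output. We first replace this memory by a linear filter, and then give conditions that exclude ambiguous sets.

\smallskip
\subsubsection{Observer with Linear Dynamics}

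\begin{Assn}\label{ass:B}
{\bf (B1)} $f$ extends to a $C^1$ vector field near $\CC$, $h$ is locally Lipschitz, and $\CC$ is covered by countably many Lipschitz images of subsets of $\R^k$;\\
{\bf (B2)} the graph of $g$ is covered by the graphs of countably many Lipschitz maps $g_j$ defined on subsets of $\R^n$;\\
{\bf (B3)} there are countably many $C^1$ functions $r_j:\R^n\to\R$ such that every $x\in\CC\cap\DD$ satisfies $r_j(x)=0$ and $\nabla r_j(x)\cdot f(x)\ne0$ for some $j$. \End
\end{Assn}

One may always take $k=n$. Condition (B3) allows grazing of any finite order: if $f$ and $r$ are smooth on $\R^n$, $r$ vanishes on $\DD$, and at each point of $\CC\cap\DD$ some Lie derivative $L_f^jr$ is nonzero, take $r_j:=L_f^jr$ for $j\ge0$. The plants in Corollary~\ref{cor:glue} satisfy Assumption~\ref{ass:B} when $h$ is locally Lipschitz, and so does Example~\ref{ex:tent}.

With $m:=2k+2$, $\lambda_i>0$, and $b_i\in\R^q$, consider the filter
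\begin{equation}\label{eq:filter}
\dot z_i=-\lambda_iz_i+b_i^\top y,\quad z_i(0)=0,\qquad i=1,\dots,m.
\end{equation}

\begin{Lem}\label{lem:filter}
Under Assumptions~\ref{ass:A}--\ref{ass:B}, almost every choice of $(\lambda_i,b_i)_{i=1}^m$ has the following property: for all $x,\tilde x\in\Sol$ and $t>0$, $z(t)=\tilde z(t)$ implies $y=\tilde y$ on $[0,t)$.
\end{Lem}

\begin{proof}
This is proved in the Appendix, by a dimension count adapted from \cite{AP,BABS,Sontag}.
\end{proof}

\begin{Thm}\label{thm:filter}
Let Assumptions~\ref{ass:A}--\ref{ass:B} hold, and choose the filter as in Lemma~\ref{lem:filter}. If the plant is detectable and has no strongly ambiguous set, there is a map $\Theta:\R\times\R^{2k+2}\to\R^n$ such that
\begin{equation}\label{eq:theta}
\hat x(t)=\Theta(t,z(t))
\end{equation}
is a convergent estimator that converges pointwise away from $\DD$. If moreover there is no ambiguous set, $\Theta$ can be chosen smooth.
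\end{Thm}

\begin{proof}
The estimate \eqref{eq:readout} depends only on $t$ and $y1_{[0,t)}$. By Lemma~\ref{lem:filter}, it equals $\Theta_0(t,z(t))$ for a function $\Theta_0$ defined on the pairs $(t,z(t))$ that occur. Any extension of $\Theta_0$ proves the first claim.

Suppose that there is no ambiguous set, and use the jointly continuous version of \eqref{eq:readout}. The map $(x,t)\mapsto(t,z(t))$ is continuous and proper on $\Sol_l\times[l+1,\infty)$. Its image $Z_l$ is therefore closed, and it is a quotient map onto $Z_l$. Hence $\Theta_0$ is continuous on $Z_l$. The family $\{Z_l\}$ is locally finite, so $Z:=\bigcup_lZ_l$ is closed and $\Theta_0|_Z$ is continuous. Extend $\Theta_0|_Z$ by Tietze's theorem, and let $\Theta$ be a smooth function within $e^{-|t|}$ of the extension. For $x\in\Sol_l$ and $t\ge l+1$, the estimates \eqref{eq:theta} and \eqref{eq:readout} differ by at most $e^{-t}$. This preserves \eqref{eq:mean} and \eqref{eq:point}.
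\end{proof}

By Theorem~\ref{thm:main}, the conditions in both claims are also necessary. Thus, under Assumption~\ref{ass:B}, the observer \eqref{eq:filter}--\eqref{eq:theta} is available whenever any convergent estimator is.

\smallskip
\subsubsection{Observer under a Condition on Limit Sets}

A signal $r:\R\to\R^n$ is an \emph{entire trajectory} if there is $l$ with $\sigma_tr\in\Sol_l$ for all $t\in\R$. If $x^\nu\in\Sol_l$ and $t_\nu\to\infty$, then Lemma~\ref{lem:compact} and a diagonal argument show that a subsequence of $x^\nu(t_\nu+\cdot)$ converges to an entire trajectory in $L^1$ on bounded intervals. The outputs converge in the same sense. The \emph{limit set} $\Omega(x)$ consists of all such limits with $x^\nu=x$. A set of entire trajectories is \emph{backward distinguishable} if any two members with the same output on $(-\infty,0)$ coincide on $(-\infty,0)$. Passing to the limit gives the following fact.

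\smallskip
\noindent{\bf (L)} If $x^\nu,\tilde x^\nu\in\Sol_l$ are $\epsilon$-confused at $t_\nu\to\infty$, then, along a subsequence, $x^\nu(t_\nu+\cdot)$ and $\tilde x^\nu(t_\nu+\cdot)$ converge to entire trajectories $r,\tilde r$ with the same output on $(-\infty,0)$ and $\|r_{[0]}-\tilde r_{[0]}\|\ge\epsilon$.
\smallskip

\begin{Thm}\label{thm:limit}
Under Assumption~\ref{ass:A}, suppose that the plant is detectable and that, for each $x\in\Sol$, the set $\Omega(x)$ is backward distinguishable. Then there is no ambiguous set, so a continuous estimator satisfies \eqref{eq:mean} and \eqref{eq:point}. In particular, detectability is necessary and sufficient for such an estimator when every limit set consists of periodic (possibly constant) trajectories.
\end{Thm}

\begin{proof}
Fix $l$ and $\epsilon>0$. Let $\mathcal N$ be the countable family of finite unions of closed balls of $\Sol_l$ with rational radii and centers in a fixed countable dense set. For $N\in\mathcal N$ and an integer $j$, the set
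\begin{equation*}
K(N,j):=\{\tilde x\in\Sol_l:\sigma_t\tilde x\in N\text{ for all }t\ge j\},\quad j\ge0,
\end{equation*}
is closed. By Lemma~\ref{lem:cover}, it suffices to show that each $x\in\Sol_l$ belongs to an $\epsilon$-determined set of this form.

Let $\Omega^+\subset\Sol_l$ be the compact set of limit points of $\sigma_tx$ as $t\to\infty$. Choose a neighborhood $N_\nu\in\mathcal N$ of $\Omega^+$ that lies within distance $1/\nu$ of $\Omega^+$. Then $x\in K(N_\nu,j_\nu)$ for some $j_\nu$. If none of these sets is $\epsilon$-determined, the $\nu$th one contains a pair that is $\epsilon$-confused at some $t_\nu\ge j_\nu+\nu$. Let $r,\tilde r$ be given by (L). For each integer $i\ge1$, $\sigma_{-i}r$ is a limit of members of the sets $N_\nu$, so it belongs to $\Omega^+$. Hence there is $s_i\ge i$ with $\int_0^{2i}|x(s_i+s)-r(s-i)|\,\dd s<1/i$. It follows that $x(s_i+i+\cdot)\to r$, that is, $r\in\Omega(x)$. Likewise $\tilde r\in\Omega(x)$, which contradicts backward distinguishability.

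For the last claim, let $r,\tilde r$ be periodic entire trajectories of a detectable plant, with the same output on $(-\infty,0)$. Choose multiples $s_\nu\to\infty$ of a period of $r$ that tend to zero modulo a period of $\tilde r$. Shifting by $-s_\nu$ and passing to the limit shows that the outputs agree on $\R$. Detectability then gives $\|r_{[t]}-\tilde r_{[t]}\|=\lim_\nu\|r_{[t+s_\nu]}-\tilde r_{[t+s_\nu]}\|=0$ for every $t$. Necessity follows from Theorem~\ref{thm:main}.
\end{proof}

\smallskip
\subsubsection{Observer with Uniform Convergence}

The next theorem shows what is gained when backward distinguishability holds globally. The convergence time no longer depends on the trajectory in $\Sol_l$. Also, no exception is needed before a jump or when the state merely passes near $\DD$.

\begin{Thm}\label{thm:unif}
Under Assumption~\ref{ass:A}, the following are equivalent:
\begin{itemize}
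\item[(a)] some estimator has $\sup_{x\in\Sol_l}e(x,t)\to0$ for every $l$;
\item[(b)] the set of all entire trajectories is backward distinguishable;
\item[(c)] there is a continuous estimator such that, for all $l$ and $\epsilon>0$, there is $T$ with $|x(t)-\hat x(t)|<\epsilon$ whenever $x\in\Sol_l$, $t>T$, and $x$ has no jump in $(t-\epsilon,t]$.
\end{itemize}
Under Assumption~\ref{ass:B}, the estimator in (c) can be taken of the form \eqref{eq:filter}--\eqref{eq:theta} with $\Theta$ smooth.
\end{Thm}

\begin{proof}
This is proved in the Appendix.
\end{proof}

The last example is covered by Theorems~\ref{thm:filter} and~\ref{thm:limit} but is not backward distinguishable.

\begin{Exam}\label{ex:neuron}
Consider a quadratic integrate-and-fire neuron with an unknown constant current, of which only the spikes are measured:
\begin{gather*}
\dot x_1=x_1^2+x_2,\quad\dot x_2=0,\qquad y=\max\{0,|x_1|-\tfrac12\},\\
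x^+=(x_1-2,x_2)\quad\text{when }x_1=1.
\end{gather*}
With the flow set $[-1,1]\times(-1,\infty)$, it satisfies the assumptions of \cite{KSS} for $\EE=[-1,1]\times[0,1]$. We restrict it to $\EE$.

If $x_2>0$, the trajectory is periodic, and $y$ is positive and increasing on some interval. On such an interval $x_1=y+\frac12$ and $x_2=\dot y-x_1^2$, so any trajectory with the same output coincides with $x$ from then on. All trajectories with $x_2=0$ tend to the origin. Hence the plant is detectable and all its limit trajectories are periodic. Theorems~\ref{thm:filter} and~\ref{thm:limit} give a linear filter of order six with a smooth read-out.

On the other hand, the entire trajectory equal to $(1/(2-t),0)$ for $t\le0$ has zero output on $(-\infty,0)$, and so does the equilibrium at the origin. By Theorem~\ref{thm:unif}, no estimator converges uniformly.

Nor is there a KKL observer $\dot z=Az+B(y)$, $\hat\zeta=H(z)$ of the glued state $\psi(x)$, of any order, with $A$ Hurwitz and $B,H$ continuous. Indeed, for $x_2=c>0$, $z$ approaches a response $z^c$ with the period of $x$, bounded uniformly in $c$. Convergence forces $H(z^c(t))=\psi(x(t))$. When $x_1$ equals $0$ or $1/4$, the output has been zero for a time that tends to infinity as $c\to0$. At both instants, $z^c$ therefore tends to $-A^{-1}B(0)$. The value of $H$ at this point would be both $\psi(0,0)$ and $\psi(1/4,0)$, which are different. \End
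\end{Exam}

\section{A Closing Remark}

The results above are existence theorems. The read-out $\Theta$ is not given in closed form. In the discontinuous case its construction uses a well-ordering, and measurability is asserted only in time along each trajectory. The filter must start at zero, although it may be switched on at any moment, because $\Sol$ is shift invariant. We do not claim robustness to measurement noise or minimality of the order $2k+2$. Trajectories whose jump rate is unbounded, including Zeno trajectories, are not covered.

\appendix

\noindent{\em Proof of Lemma~\ref{lem:compact}}:
(i) Take a sequence in $\Sol_l$ and corresponding executions. Extend each arc to $[0,\infty)$ by constants. The extended arcs are $M_l$-Lipschitz and bounded by $l$. By the Arzel\`a--Ascoli theorem and a diagonal argument, we may assume that $\tau_i^\nu\to\tau_i\in[0,\infty]$ for every $i$, and that the $i$th arcs converge locally uniformly to some $\xi^i$ whenever $\tau_i<\infty$. The inequalities $\tau_{i+l}\ge\tau_i+1$ persist, so $\tau_i\to\infty$. If $\tau_i<\tau_{i+1}$, then (A1), (A2), and the integral form of the differential equation show that $\xi^i$ is a solution in $\CC$. The jump relation persists by (A3). The limit is thus an execution with a trajectory $x\in\Sol_l$, and $x^\nu(t)\to x(t)$ for $t\notin\{\tau_i\}$. Dominated convergence gives $\rho(x^\nu,x)\to0$. The two continuity claims follow from continuity of translation in $L^1$ and uniform continuity of $h$ on compact sets.

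(ii) By (i), the eventual value of $y^\nu$ on $[0,t)$ equals $y$ almost everywhere, hence everywhere on $[0,t)$. So $\rho^*(x^\nu,x)\to0$. A $\rho^*$-Cauchy sequence converges for $\rho$ by compactness and satisfies the hypothesis of (ii), which proves completeness. \hfill$\blacksquare$

\medskip
\noindent{\em Proof of Lemma~\ref{lem:cover}}:
We begin with the two ``if'' parts. Let $\PP\subset\Sol_l$ be ambiguous with constant $\epsilon$, and let $\Sol_l$ be a countable union of closed $\epsilon$-determined sets. By Baire's theorem in the closure $\overline\PP$, one of these sets contains $U\cap\overline\PP$ for some open $U$ that meets $\PP$. Take $x\in U\cap\PP$. The sequences in Definition~\ref{def:amb} eventually lie in $U\cap\PP$ and are $\epsilon$-confused at $t_\nu\to\infty$, a contradiction. If $\PP$ is strongly ambiguous, the sequences converge to $x$ also for $\rho^*$, since $y^\nu=y$ on $[0,t_\nu)$. The same argument then applies in the complete space $(\Sol_l,\rho^*)$.

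Suppose that there is no ambiguous set, and fix $l$ and $\epsilon$. Let $O$ be the union of all open subsets of $\Sol_l$ that can be covered by countably many closed $\epsilon$-determined subsets of $\Sol_l$. Since $\Sol_l$ is second countable, $O$ itself has such a cover. Assume that the closed set $\PP:=\Sol_l\setminus O$ is nonempty. As it is not ambiguous, there are $x\in\PP$ and a closed ball $B$ of positive radius about $x$ such that $B\cap\PP$ is $\epsilon$-determined. Then $B\subset O\cup(B\cap\PP)$ has a cover of the required kind, so $x\in O$. This contradiction gives $O=\Sol_l$.

Suppose that there is no strongly ambiguous set, and fix $l$ and $\epsilon$. We exhaust $\Sol_l$ by transfinite recursion. As long as $\PP_\beta:=\Sol_l\setminus\{x^{\beta'}:\beta'<\beta\}$ is nonempty, it is not strongly ambiguous. So we can choose $x^\beta\in\PP_\beta$ and an integer $\nu_\beta\ge1$ such that no member of $\PP_\beta$ at distance at most $1/\nu_\beta$ from $x^\beta$ is $\epsilon$-confused with $x^\beta$ at a time $t\ge\nu_\beta$. For each $\nu$, cover $\Sol_l$ by finitely many sets $B$ of diameter at most $1/\nu$. The countably many sets
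\begin{equation*}
\{x^\beta\in B:\nu_\beta=\nu\}
\end{equation*}
cover $\Sol_l$. If $x^\beta$ and $x^{\beta'}$ belong to one of them and $\beta<\beta'$, then $x^{\beta'}\in\PP_\beta$, so they are not $\epsilon$-confused at any $t\ge\nu$. Finally, the pairs that are $\epsilon$-confused at a given time form a $\rho^*$-open subset of $\Sol_l\times\Sol_l$. The $\rho^*$-closures of our sets are therefore still $\epsilon$-determined. \hfill$\blacksquare$

\medskip
\noindent{\em Proof of Lemma~\ref{lem:select}}:
Call $\omega(x,t):=(t,y1_{[0,t)})$ the \emph{record} of $x$ at time $t\ge1$. For $K\subset\Sol$, let $\YY(K)$ be the set of all records of members of $K$. Give $\YY:=\YY(\Sol)$ the sum metric of $\R\times L^1([0,\infty))$. By Lemma~\ref{lem:compact}, $\YY(K)$ is closed when $K$ is a closed subset of some $\Sol_l$.

{\em Selection.} By Lemma~\ref{lem:cover}, for each integer $p\ge1$ we can write $\Sol=\bigcup_{j\ge1}K^p_j$, where $K^p_j$ is a $\rho^*$-closed subset of some $\Sol_{l(p,j)}$ and no two of its members are $(1/p)$-confused at a time $t\ge T^p_j$. For a record $\omega$ with time $t'$, put $L_0(\omega):=\Sol$ and, for $1\le p\le\lfloor t'\rfloor$,
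\begin{align*}
j_p(\omega)&:=\min\{j:\omega\in\YY(L_{p-1}(\omega)\cap K^p_j)\},\\
L_p(\omega)&:=L_{p-1}(\omega)\cap K^p_{j_p(\omega)}.
\end{align*}
Choose $x^\omega\in L_{\lfloor t'\rfloor}(\omega)$ with record $\omega$, and set
\begin{equation*}
u^\omega:=x^\omega_{[t']},\qquad v^\omega:=V_{l(1,j_1(\omega))}.
\end{equation*}

{\em Stabilization.} Fix $x\in\Sol$ and write $\omega_t:=\omega(x,t)$. We claim that, for each $p$, $j_p(\omega_t)$ and $L_p(\omega_t)$ are eventually constant, say $j_p^*$ and $L_p^*$, and that $L_p^*$ contains a trajectory $\bar x^p$ with output $y$. Start with $L_0^*=\Sol$ and $\bar x^0=x$, and assume the claim for $p-1$. Once $L_{p-1}(\omega_t)=L_{p-1}^*$, the index $j_p(\omega_t)$ is nondecreasing in $t$, because a trajectory that fits a record fits all earlier ones. It is bounded by any $j$ with $\bar x^{p-1}\in K^p_j$, so it is eventually constant. For every $\nu$, the set $L_p^*$ then contains a trajectory with output $y$ on $[0,\nu)$. By Lemma~\ref{lem:compact}, a subsequence converges for $\rho^*$ to a trajectory $\bar x^p$ with output $y$. Since $L_p^*$ is $\rho^*$-closed, the claim follows. Detectability gives
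\begin{equation}\label{eq:barx}
\|\bar x^p_{[t]}-x_{[t]}\|\to0.
\end{equation}

{\em The general case.} For large $t$, both $x^{\omega_t}$ and $\bar x^p$ lie in $K^p_{j_p^*}$ and have the record $\omega_t$, so $\|u^{\omega_t}-\bar x^p_{[t]}\|\le1/p$. Since $p$ is arbitrary, \eqref{eq:barx} yields $\|u^{\omega_t}-x_{[t]}\|\to0$. Let $s(t):=\sqrt{\lfloor t^2\rfloor}$, which is piecewise constant with $0\le t-s(t)\to0$. Define $X(t):=u^{\omega_{s(t)}}$, $\WW(t):=\{X(t)\}$, and $v(t):=v^{\omega_{s(t)}}$. Then (W1) follows from \eqref{eq:BV}, and (W2) holds with $x^*=\bar x^1$.

{\em The continuous case.} If there is no ambiguous set, take all $K^p_j$ closed, hence compact. For each record $\omega$ with time $t'$, choose an open ball $U_\omega\subset\YY$ about $\omega$, of radius at most $1/t'$, such that for all $1\le p\le\lfloor t'\rfloor$:
\begin{itemize}
\item[(U1)] $U_\omega\cap\YY(L_{p-1}(\omega)\cap K^p_j)=\varnothing$ for $j<j_p(\omega)$;
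\item[(U2)] if $t'\ge T^p_{j_p(\omega)}$, $\tilde x\in L_p(\omega)$, and $\omega(\tilde x,t)\in U_\omega$, then $\|\tilde x_{[t]}-u^\omega\|<2/p$.
\end{itemize}
Condition (U1) excludes finitely many closed sets that do not contain $\omega$. If (U2) failed for some $p$ and arbitrarily small radii, compactness would give $\tilde x\in L_p(\omega)$ with record $\omega$ and $\|\tilde x_{[t']}-x^\omega_{[t']}\|\ge2/p$, contrary to the choice of $T^p_{j_p(\omega)}$. So the balls exist.

The metric space $\YY$ has a locally finite continuous partition of unity $\{\phi_\omega\}$ with $\phi_\omega=0$ outside $U_\omega$. Define
\begin{gather*}
X(t):=\sum_\omega\phi_\omega(\omega_t)u^\omega,\qquad v(t):=\sum_\omega\phi_\omega(\omega_t)v^\omega,\\
\WW(t):=\{u^\omega:\phi_\omega(\omega_t)>0\}.
\end{gather*}
Joint continuity of $X$ and $v$ follows from Lemma~\ref{lem:compact}.

Fix $x$ again. We show by induction on $p$ that, for all large $t$, every $\omega$ with $\omega_t\in U_\omega$ satisfies $j_i(\omega)=j_i^*$ for $1\le i\le p$. The time $t'$ of such an $\omega$ exceeds $t-1$, so these indices are defined. Assume the assertion for $p-1$, so that $L_{p-1}(\omega)=L_{p-1}^*$. Since $\omega_t$ is a record of $\bar x^p\in L_{p-1}^*\cap K^p_{j_p^*}$, (U1) gives $j_p(\omega)\le j_p^*$. Now let $j<j_p^*$ and $K:=L_{p-1}^*\cap K^p_j$. There is $s$ with $\omega_s\notin\YY(K)$. By compactness, there is $c>0$ with $\int_0^s|y-\tilde y|\ge c$ for all $\tilde x\in K$. For large $t$ we have $t,t'\ge s$, and the distance between $\omega$ and $\omega_t$ is less than $1/t'<c$. Thus $\omega\notin\YY(K)$ and $j_p(\omega)\ne j$. There are finitely many such $j$, so the induction is complete.

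For large $t$, we can now apply (U2) with $\tilde x=\bar x^p$ to obtain $\|u-\bar x^p_{[t]}\|<2/p$ for all $u\in\WW(t)$. With \eqref{eq:barx}, this proves (W1). The case $p=1$ of the induction proves (W2). \hfill$\blacksquare$

\medskip
\noindent{\em Proof of Lemma~\ref{lem:filter}}:
It suffices to treat $x,\tilde x\in\Sol_l$ and $t\le T$ for fixed integers $l$ and $T$, since a countable union of null sets is null.

We first show that the outputs on $[0,T)$ form a countable union of Lipschitz images in $L^1$ of subsets of $\R^k$. Let $\varphi$ be the flow of a compactly supported $C^1$ vector field that equals $f$ on $\{x\in\CC:|x|\le l\}$. By the implicit function theorem and second countability, the pairs $(\xi,s)$ at which, for some $j$,
\begin{equation*}
r_j(\varphi(s,\xi))=0,\qquad\partial_s\,r_j(\varphi(s,\xi))\ne0
\end{equation*}
are covered by the graphs of countably many Lipschitz functions $s=\vartheta(\xi)$. Let $s_1<\dots<s_N$ be the distinct jump times of $x\in\Sol_l$ in $(0,T)$, and put $s_0:=0$. By (B2) and (B3),
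\begin{align*}
s_{i+1}&=s_i+\vartheta_i(x(s_i)),\\
x(s_{i+1})&=G_i\big(\varphi(s_{i+1}-s_i,x(s_i))\big),
\end{align*}
where $\vartheta_i$ is one of these functions and $G_i$ is a finite composition of the maps $g_j$. By (B1), $x(0)$ is the image of a parameter in $\R^k$ under one of countably many Lipschitz maps. There are countably many choices of this map, of $N$, and of the $\vartheta_i$ and $G_i$. Fix one choice, and consider the parameters of the trajectories that realize it. On this set, all $s_i$ and $x(s_i)$ are Lipschitz functions of the parameter. Trajectories whose parameters differ by $\delta$ therefore differ by $O(\delta)$, except on $N$ intervals of length $O(\delta)$, where they differ by at most $2l$. Since $h$ is Lipschitz on compact subsets of $\CC$, the assertion follows.

Consequently, the nonzero differences $(y-\tilde y)1_{[0,t)}$ are covered by countably many Lipschitz families $\pi\mapsto\Delta_\pi\in L^1([0,T])\setminus\{0\}$ with $\pi\in\Pi\subset\R^{2k+1}$. Fix one family and, for $\mu=(\lambda,b)\in\R^{q+1}$, let
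\begin{equation*}
\Phi(\pi,\mu):=\int_0^Te^{\lambda s}\,b^\top\Delta_\pi(s)\,\dd s.
\end{equation*}
The equality $z(t)=\tilde z(t)$ means that $\Phi(\pi,\lambda_i,b_i)=0$ for all $i$. For each $\pi$, the function $\Phi(\pi,\cdot)$ is real analytic, and it is not identically zero because the Laplace transform is injective. All its $\mu$-derivatives are locally Lipschitz in $(\pi,\mu)$.

At each zero of $\Phi$, there are thus a $\mu$-derivative $\Psi$ of $\Phi$, possibly $\Phi$ itself, and a coordinate $\mu_j$ with $\Psi=0$ and $\partial\Psi/\partial\mu_j\ne0$. On a small product neighborhood of this point, $\Psi$ is Lipschitz and $|\partial\Psi/\partial\mu_j|$ has a positive lower bound. By the mean value theorem, any two zeros of $\Psi$ in that neighborhood satisfy
\begin{equation*}
|\mu_j-\tilde\mu_j|\le C\Big(|\pi-\tilde\pi|+\sum_{i\ne j}|\mu_i-\tilde\mu_i|\Big)
\end{equation*}
with a constant $C$. Apply second countability for each of the countably many pairs $(\Psi,j)$. The zero set of $\Phi$ is then covered by countably many sets, on each of which $\mu$ is a Lipschitz function of $\pi$ and of $q$ coordinates of $\mu$. Hence the tuples $(\lambda_i,b_i)_{i=1}^m$ for which the $m$ equations have a common solution $\pi$ lie in a countable union of Lipschitz images of subsets of $\R^{2k+1+mq}$. This union is null in $\R^{m+mq}$, because $m>2k+1$. \hfill$\blacksquare$

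\medskip
\noindent{\em Proof of Theorem~\ref{thm:unif}}:
(c)$\Rightarrow$(a): For $\epsilon\le1$ and large $t$, the excluded times in $[t-1,t]$ have measure at most $2l\epsilon$. So $e(x,t)\le(2l+1)\epsilon$ for all $x\in\Sol_l$.

(a)$\Rightarrow$(b): Let $r,\tilde r$ be entire trajectories with the same output on $(-\infty,0)$ and with all shifts in $\Sol_l$. For $t\le0$ and $s\ge1$, apply \eqref{eq:triangle} to $\sigma_{t-s}r$ and $\sigma_{t-s}\tilde r$ at time $s$. This gives $\|r_{[t]}-\tilde r_{[t]}\|\le4l\sup_{x\in\Sol_l}e(x,s)$, and the right side tends to zero as $s\to\infty$.

(b)$\Rightarrow$(c): Let $\kappa_l(t)$ be the supremum of $\|x_{[t]}-\tilde x_{[t]}\|$ over all $x,\tilde x\in\Sol_l$ with $y=\tilde y$ on $[0,t)$. By (L), $\kappa_l(t)\to0$. We use the records introduced in the proof of Lemma~\ref{lem:select}. For a record $\omega$ with time $t'$, let $l_\omega$ be the least $l$ with $\omega\in\YY(\Sol_l)$. Let $u^\omega$ be the window at $t'$ of a member of $\Sol_{l_\omega}$ with this record. Choose an open ball $U_\omega$ about $\omega$, of radius at most one, that misses $\YY(\Sol_l)$ for $l<l_\omega$ and satisfies
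\begin{equation*}
\|x_{[t]}-u^\omega\|<\kappa_l(t')+1/t'
\end{equation*}
whenever $l_\omega\le l\le t'$, $x\in\Sol_l$, and $\omega(x,t)\in U_\omega$. Such a ball exists by the compactness argument used for (U2). Define $X(t)$ from a subordinate partition of unity as before.

If $x\in\Sol_l$, $t\ge l+1$, and $\omega(x,t)\in U_\omega$, then $l_\omega\le l\le t'$ and $t'>t-1$. Hence
\begin{equation*}
\eta_l(t):=\sup_{x\in\Sol_l}\|X(t)-x_{[t]}\|\to0.
\end{equation*}
Choose $1\le t_1<t_2<\cdots$, tending to infinity, with $\eta_j\le j^{-2}$ on $[t_j,\infty)$. Let $w$ be piecewise linear with $w(t_j)=1/j$, and let $w=1$ before $t_1$. Since $\eta_l\le\eta_j$ for $l\le j$, we have $w(t)\to0$ and $\eta_l(t)/w(t)\to0$ for every $l$. Put $\hat x(t):=0$ for $t<1$, and
\begin{equation*}
\hat x(t):=\frac1{w(t)}\int_0^{w(t)}X(t)(\theta)\,\dd\theta,\qquad t\ge1.
\end{equation*}
If $x\in\Sol_l$ has no jump in $(t-w(t),t]$, then
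\begin{equation*}
|x(t)-\hat x(t)|\le\eta_l(t)/w(t)+M_lw(t),
\end{equation*}
which proves the bound in (c). This estimate is jointly continuous on every $\Sol_l\times[1,\infty)$ and depends only on the record. It is therefore a continuous estimator, and under Assumption~\ref{ass:B} the proof of Theorem~\ref{thm:filter} applies to it without change. \hfill$\blacksquare$

\end{document}
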